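\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\def\Ag{\mathbf{Ag}}
\def\Fo{\mathbf{FOR}}
\def\L{\mathbf{L}}
\def\D{\mathbf{D}}
\def\C{\mathcal{C}}
\def\G{\mathcal{G}}
\def\equ{\mathbf{equ}}
\def\IPAL{\mathbf{IPAL}}
\def\Sf{\mathtt{sf}}
\def\tr{\triangleright}
\def\Bx{\mathrm{Box}}
\def\up{{\uparrow}}
\newcommand{\ax}[1]{(\mathbf{#1})}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\begin{document}
\title{Minimal intuitionistic public announcement logics: group knowledge, complexity and the language of necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Balbiani, van Ditmarsch, Gencer and Lerouvillois axiomatized single-agent intuitionistic public announcement logic over all birelational frames and over those whose accessibility relation is an equivalence relation.
They assumed no confluence and replaced necessity by relativized necessity.
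We extend both completeness theorems to any finite set of agents, with distributed knowledge, relativized common knowledge and a guarded dual of relativized necessity.
The axiomatizations are finite, and every non-theorem has a countermodel of exponential size.
The logics are PSPACE-complete without common knowledge and EXPTIME-complete with it.
We also treat the single-agent language whose only modalities are necessity and announcements.
Over both classes, it has no reduction axiom for necessity, and it has a strongly complete axiomatization by infinitely many schemata.
No finite set of schemata axiomatizes it with the rules of modus ponens, necessitation, monotonicity and replacement.
\end{abstract}

\section{Introduction}

Intuitionistic public announcement logic $\IPAL$~\cite{MPS,BG16} is usually interpreted in models $(W,\leq,R,V)$ where the preorder $\leq$ and the accessibility relation $R$ satisfy confluence conditions.
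Without these conditions, the familiar reduction axiom for $[A]\square B$ fails.
Balbiani, van Ditmarsch, Gencer and Lerouvillois~\cite{BDGL} recover a reduction axiom by replacing $\square$ with a binary operator $\tr$ of relativized necessity.
They prove that their logic $\L_{\min}$ is complete for the class $\C_{\min}$ of all frames, and that their logic $\L_{\equ}$ is complete for the class $\C_{\equ}$ of frames where $R$ is an equivalence relation.
These theorems concern one agent and a language without possibility, and the countermodels they provide are infinite.
The problems left open in~\cite{BDGL} include the addition of a dual $\triangleleft$ of $\tr$, the addition of distributed and common knowledge, the computability of the logics, and the existence of a reduction axiom in the unmodified language.

In this article we strengthen both completeness theorems.
We allow any finite set $\Ag$ of agents, with an operator $\tr_\alpha$ of relativized distributed knowledge for each group $\alpha$.
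A parameter $\Omega\subseteq\{\lozenge,*\}$ records which of two further kinds of operators are present.
The operators $\lozenge_\alpha$ are guarded versions of $\triangleleft$, and the operators $\tr^*_\G$ express relativized common knowledge.
For $x\in\{\min,\equ\}$ we define a logic $\L_x^\Omega$ by finitely many schemata and rules.
For one agent and $\Omega=\emptyset$, it coincides with the logic $\L_x$ of~\cite{BDGL}.

We then return to the \emph{direct} formulas of~\cite{BDGL}, that is, the single-agent formulas whose only modalities are $\square$ and announcements.
We show that completeness can be obtained without changing this language, but that some change is needed for reduction axioms and, with the usual rules, for a finite axiomatization.

Several earlier results are close to ours.
The operator $\tr$ is the constructive strict implication associated with ${\leq}\circ R$.
For one agent, all frames and no announcements, completeness and the finite model property are known from that literature; see~\cite{LV}.
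Its dual is related to weak difference~\cite{CNZ} and to the diamond of P\v{r}enosil~\cite{Pre,BGmin}.
Balbiani~\cite{Bal} axiomatizes unary distributed knowledge with this diamond and without confluence, and proposes the addition of common knowledge and of announcements.
Murai and Sano~\cite{MS} combine announcements with distributed knowledge under conditions linking $\leq$ and $R$.
Unary intuitionistic common knowledge, without announcements and under the condition ${\leq}\circ R\subseteq R$, is studied in~\cite{JM,Zen}, and Zenger~\cite{Zen} obtains finite models and EXPTIME bounds.
His equivalence frames validate $\square p\vee\neg\square p$, which is not valid on $\C_\equ$.

Sections~\ref{s:syn}, \ref{s:sem} and~\ref{s:ax} define the languages, their models and the logics.
Section~\ref{s:th} contains the existence results for prime theories.
Sections~\ref{s:com}, \ref{s:cx} and~\ref{s:dir} prove the following, for every fixed finite nonempty $\Ag$, every $\Omega\subseteq\{\lozenge,*\}$ and $x\in\{\min,\equ\}$.

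\medskip\noindent
{\bf Proposition~\ref{p:complete}.}
$\L_x^\Omega$ is sound and complete with respect to $\C_x$.
Every non-theorem has a countermodel of exponential size based on a frame in $\C_x$.
If $*\notin\Omega$, completeness is strong.

\medskip\noindent
{\bf Proposition~\ref{p:complexity}.}
$\L_x^\Omega$ is PSPACE-complete if $*\notin\Omega$, and EXPTIME-complete if $*\in\Omega$.

\medskip\noindent
{\bf Propositions~\ref{p:nored}, \ref{p:direct} and~\ref{p:nonfinite}.}
Over $\C_x$, the direct formulas admit no reduction axiom for $\square$.
They have a strongly complete axiomatization in their own language.
They have no axiomatization by finitely many schemata with the rules of modus ponens, necessitation, monotonicity and replacement.

\medskip
Standard facts about Kripke models and prime theories are used without proof; see~\cite{BRV,CZ}.
The four complexity results that we import are stated in Section~\ref{s:cx}.

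\section{Syntax}\label{s:syn}

Fix a countably infinite set of atoms and a finite nonempty set $\Ag$ of agents.
A \emph{group} is a nonempty subset of $\Ag$.
The letters $\alpha,\beta$ range over groups and $\G$ ranges over nonempty sets of groups.
Consider the grammar
\[
A::=p\mid\bot\mid\top\mid A\vee A\mid A\wedge A\mid A\to A\mid A\tr_\alpha A\mid\lozenge_\alpha(A,A,A)\mid A\tr^*_\G A\mid[A]A .
\]
Fix $\Omega\subseteq\{\lozenge,*\}$.
The set $\Fo$ of \emph{formulas} is given by this grammar, where $\lozenge_\alpha$ is allowed only if $\lozenge\in\Omega$ and $\tr^*_\G$ only if $*\in\Omega$.
Throughout, any clause, axiom or rule mentioning an absent operator is to be omitted.

Negation and $\leftrightarrow$ are the usual abbreviations.
The connectives $\vee$ and $\wedge$ bind more tightly than $\tr_\alpha$, $\tr^*_\G$ and $\to$.
We put $\square_\alpha A=\top\tr_\alpha A$ and $A\triangleleft_\alpha B=\lozenge_\alpha(\top,B,A)$.
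A formula is \emph{modal} if it contains no announcement.
We write $\Sf(A)$ for the set of subformulas of $A$ and $\|A\|$ for the number of nodes of its syntax tree.

\section{Semantics}\label{s:sem}

A \emph{preframe} is a triple $(W,\leq,(R_\alpha)_\alpha)$ where $\leq$ is a preorder on the nonempty set $W$ and the $R_\alpha$ are binary relations on $W$ with $R_\alpha\subseteq R_\beta$ whenever $\beta\subseteq\alpha$.
It is a \emph{frame} if $R_\alpha=\bigcap_{a\in\alpha}R_{\{a\}}$ for every $\alpha$.
The class $\C_{\min}$ consists of all frames, and $\C_\equ$ of those in which every $R_\alpha$ is an equivalence relation.

A subset of $W$ is \emph{increasing} if it is upward closed under $\leq$.
A \emph{premodel} is a preframe with a valuation $V$ assigning an increasing set to each atom.
An \emph{$x$-model} is a premodel based on a frame in $\C_x$.
Every premodel is a \emph{$\min$-premodel}.
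An \emph{$\equ$-premodel} is a premodel in which every $R_\alpha$ is reflexive and symmetric.

Let $M$ be a premodel.
A \emph{$\G$-path from $s$} is a sequence
\[
s\leq t_1R_{\alpha_1}u_1\leq t_2R_{\alpha_2}u_2\leq\dots\leq t_kR_{\alpha_k}u_k
\]
with $k\geq1$ and $\alpha_1,\dots,\alpha_k\in\G$.
Atoms and propositional connectives have their intuitionistic truth conditions.
For the other operators:
\begin{itemize}
\item $M,s\models A\tr_\alpha B$ iff $M,u\models B$ whenever $s\leq tR_\alpha u$ and $M,u\models A$;
\item $M,s\models\lozenge_\alpha(G,A,B)$ iff there are $t\leq s$ and $u$ with $tR_\alpha u$, $M,t\models G$, $M,u\models A$ and $M,u\not\models B$;
\item $M,s\models A\tr^*_\G B$ iff $M,u_k\models B$ for every $\G$-path from $s$ in which $u_1,\dots,u_k$ all satisfy $A$;
\item $M,s\models[A]B$ iff $M^{+A},t\models B$ for every $t\geq s$ with $M,t\models A$.
\end{itemize}
Here $M^{+A}$ is the restriction of $M$ to the truth set of $A$.
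We write $\C_x\models A$ if $A$ holds at all states of all $x$-models.

For one agent, $\tr_\alpha$ and $\triangleleft_\alpha$ have the truth conditions given in~\cite{BDGL}, and $\lozenge_\alpha(\top,A,\bot)$ is P\v{r}enosil's diamond.
We call the first argument of $\lozenge_\alpha$ its \emph{guard}.
When $\G$ consists of singletons, $\tr^*_\G$ is an intuitionistic form of the relativized common knowledge of~\cite{BEK}.
Arbitrary sets $\G$ correspond to the common distributed knowledge of~\cite{BS}.

All truth sets are increasing, by induction on formulas.
We use this \emph{heredity} freely.
It implies:
\begin{description}
\item[$(\dagger)$] $[A]B$ is equivalent to $A\to[A]B$; and if $M,s\models A$, then $M,s\models[A]B$ iff $M^{+A},s\models B$.
\end{description}

The next proposition allows us to work with premodels.
It adapts to groups the construction at the end of the completeness proof for $\L_\equ$ in~\cite{BDGL}.
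Related constructions appear in~\cite{Bal}.

\begin{proposition}\label{p:split}
For every $x$-premodel $M$ there are an $x$-model $M'$ and a surjection $f:W'\to W$ such that $M',w\models A$ iff $M,f(w)\models A$, for all $w$ and $A$.
If $W$ is finite, then $|W'|\leq2^{|\Ag|+1}|W|^2$.
\end{proposition}
\begin{proof}
Let $W'$ be the disjoint union of $W$ and the set of tuples $(\alpha,t,u,i)$ with $tR_\alpha u$ and $i\in\{0,1\}$.
Let $f$ be the identity on $W$, and put $f(\alpha,t,u,0)=t$ and $f(\alpha,t,u,1)=u$.
If $x=\min$, let $R'_\beta$ consist of the pairs $((\alpha,t,u,0),(\alpha,t,u,1))$ with $\beta\subseteq\alpha$.
If $x=\equ$, take the reflexive and symmetric closure of this set; it is an equivalence relation with classes of size at most two.
In both cases $R'_\beta=\bigcap_{a\in\beta}R'_{\{a\}}$.
Define $\leq'$ and $V'$ by (a) and (b) below.
Property (c) holds because $M$ is an $x$-premodel.
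\begin{description}
\item[(a)] $w\leq'w'$ iff $f(w)\leq f(w')$;
\item[(b)] $V'(p)=f^{-1}(V(p))$;
\item[(c)] $R_\beta=\{(f(w),f(w')):wR'_\beta w'\}$.
\end{description}
We prove the equivalence by induction on $A$, simultaneously for all surjections between premodels satisfying (a)--(c).
The propositional cases follow from (a), (b) and surjectivity.
For $\tr_\beta$, $\lozenge_\beta$ and $\tr^*_\G$, pairs and paths in $M'$ project to $M$.
Conversely, every pair $tR_\beta u$ lifts by (c).
The pairs of a path can be lifted independently of each other, since (a) supplies all the required comparisons.
For $[B]C$, the induction hypothesis for $B$ shows that $f$ restricts to a surjection from $M'^{+B}$ onto $M^{+B}$, unless both are empty.
This restriction satisfies (a)--(c), so the induction hypothesis for $C$ applies to it.
\qed
\end{proof}

\section{Axiomatization}\label{s:ax}

Fix $x\in\{\min,\equ\}$.
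The following notion gathers the interactions between the operators, between groups, and with symmetry.
The \emph{$\alpha$-constraints} are the quadruples of formulas
\[
(A\tr_\beta B,\ \bot,\ A,\ B)\qquad\text{and}\qquad(G,\ \lozenge_\beta(G,A,B),\ A,\ B),\qquad\text{where }\beta\subseteq\alpha .
\]
If $x=\equ$, the \emph{mirror image} $(X,Y,P,Q)$ of each such quadruple $(P,Q,X,Y)$ is also an $\alpha$-constraint.
A pair $(t,u)$ of states \emph{violates} $(P,Q,X,Y)$ if $t\models P$, $t\not\models Q$, $u\models X$ and $u\not\models Y$.
The truth conditions, together with symmetry when $x=\equ$, give:
\begin{description}
\item[$(\ddagger)$] in an $x$-premodel, no pair in $R_\alpha$ violates an $\alpha$-constraint.
\end{description}

The logic $\L_x^\Omega$ is generated by the schemata of intuitionistic propositional logic, modus ponens, and the axioms and rules below.
In them, $(P,Q,X,Y)$ is any $\alpha$-constraint.
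\begin{description}
\item[$\ax{N1}$] $A\tr_\alpha A$
\item[$\ax{N2}$] $(A\wedge C\tr_\alpha B)\wedge(A\tr_\alpha B\vee C)\to(A\tr_\alpha B)$
\item[$\ax{N3}$] $P\wedge(Q\to(A\wedge X\tr_\alpha B\vee Y))\to(A\wedge X\tr_\alpha B\vee Y)$
\item[$\ax{P1}$] $\neg\lozenge_\alpha(G,A,A)$
\item[$\ax{P2}$] $\lozenge_\alpha(G,A,B)\to\lozenge_\alpha(G,A\wedge C,B)\vee\lozenge_\alpha(G,A,B\vee C)$
\item[$\ax{P3}$] $\lozenge_\alpha(P,X,Y)\to Q$
\item[$\ax{P4}$] $\lozenge_\alpha(G\vee H,A,B)\to\lozenge_\alpha(G,A,B)\vee H$
\item[$\ax{P5}$] $\lozenge_\alpha(G,A,B)\to G\wedge\lozenge_\alpha(\lozenge_\alpha(G,A,B),A,B)$
\item[$\ax{REF}$] $P\wedge X\to Q\vee Y$, only when $x=\equ$
\item[$\ax{FIX}$] $(A\tr^*_\G B)\to(A\tr_\alpha B\wedge(A\tr^*_\G B))$, for $\alpha\in\G$
\item[$\ax{IND}$] from $C\to(A\tr_\alpha B\wedge C)$ for all $\alpha\in\G$, infer $C\to(A\tr^*_\G B)$
\item[$\ax{MON}$] from $A'\to A$, $B\to B'$ and $G'\to G$, infer each of
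$(A\tr_\alpha B)\to(A'\tr_\alpha B')$,
$(A\tr^*_\G B)\to(A'\tr^*_\G B')$ and
$\lozenge_\alpha(G',A',B')\to\lozenge_\alpha(G,A,B)$.
\end{description}
Finally there are the reduction axioms, the first eight of which come from~\cite{BDGL}.
\begin{description}
\item[$\ax{RA1}$] $[A]p\leftrightarrow(A\to p)$
\item[$\ax{RA2}$] $[A]\bot\leftrightarrow\neg A$
\item[$\ax{RA3}$] $[A]\top\leftrightarrow\top$
\item[$\ax{RA4}$] $[A](B\vee C)\leftrightarrow(A\to[A]B\vee[A]C)$
\item[$\ax{RA5}$] $[A](B\wedge C)\leftrightarrow[A]B\wedge[A]C$
\item[$\ax{RA6}$] $[A](B\to C)\leftrightarrow([A]B\to[A]C)$
\item[$\ax{RA7}$] $[A](B\tr_\alpha C)\leftrightarrow(A\to(A\wedge[A]B\tr_\alpha[A]C))$
\item[$\ax{RA8}$] $[A][B]C\leftrightarrow[A\wedge[A]B]C$
\item[$\ax{RA9}$] $[A](B\tr^*_\G C)\leftrightarrow(A\to(A\wedge[A]B\tr^*_\G[A]C))$
\item[$\ax{RA10}$] $[A]\lozenge_\alpha(G,B,C)\leftrightarrow(A\to\lozenge_\alpha(A\wedge[A]G,A\wedge[A]B,[A]C))$.
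\end{description}
As $\Ag$ is finite, these are finitely many schemata and rules.
We write $\vdash A$ for $A\in\L_x^\Omega$.
The shape of $\ax{N3}$ is suggested by the axiom $\ax{MA5}$ of~\cite{BDGL} and by the interaction axiom of~\cite{Pre,BGmin}.
Thanks to the guard, the axioms $\ax{P3}$--$\ax{P5}$ do the work done in~\cite{Pre,BGmin,Bal} by a special inference rule.

\begin{proposition}[Soundness]\label{p:sound}
If $\vdash A$, then $A$ holds at every state of every $x$-premodel.
\end{proposition}
\begin{proof}
$\ax{N1}$, $\ax{P1}$, $\ax{FIX}$ and $\ax{MON}$ follow at once from the truth conditions.
For $\ax{N2}$ and $\ax{P2}$, distinguish whether $C$ holds at the state $u$ of the truth condition.
For $\ax{IND}$, use induction on the length of a path.
For $\ax{REF}$, apply $(\ddagger)$ to a pair $(t,t)$.

\noindent{\bf Case of $\ax{N3}$:}
Suppose $s$ satisfies the antecedent, $s\leq tR_\alpha u$, $u\models A\wedge X$ and $u\not\models B\vee Y$.
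Then $t\models P$, so $t\models Q$ by $(\ddagger)$.
Hence $t\models A\wedge X\tr_\alpha B\vee Y$, which the pair $(t,u)$ refutes.

\noindent{\bf Cases of $\ax{P3}$--$\ax{P5}$:}
Let $t\leq s$ and $u$ witness the antecedent at $s$.
For $\ax{P3}$, $t\models Q$ by $(\ddagger)$, so $s\models Q$.
For $\ax{P4}$, either $t\models G$, or $t\models H$ and then $s\models H$.
For $\ax{P5}$, $s\models G$ by heredity, and the same pair shows that $t\models\lozenge_\alpha(G,A,B)$.

\noindent{\bf Cases of $\ax{RA1}$--$\ax{RA10}$:}
By $(\dagger)$, each side $E$ of each of these axioms is equivalent to $A\to E$.
So it is enough to compare the two sides at a state $s$ satisfying $A$.
There, $(\dagger)$ gives $\ax{RA1}$--$\ax{RA6}$.
It also shows that the truth set of $A\wedge[A]B$ in $M$ is the truth set of $B$ in $M^{+A}$, which gives $\ax{RA8}$ and $\ax{RA10}$.
For $\ax{RA9}$, consider a $\G$-path from $s$ in $M$ whose states $u_i$ satisfy $A\wedge[A]B$.
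Its states $t_i$ satisfy $A$ by heredity.
Thus these paths are exactly the $\G$-paths from $s$ in $M^{+A}$ whose states $u_i$ satisfy $B$ in $M^{+A}$.
Now apply $(\dagger)$ to $C$ at $u_k$.
The same argument with $k=1$ gives $\ax{RA7}$.
\qed
\end{proof}

Eliminating announcements may produce a long formula.
The next proposition shows that the number of \emph{distinct} subformulas can be kept linear.
Counting subformulas together with the announcements that precede them is an idea of Lutz~\cite{Lutz}.

\begin{proposition}\label{p:reduce}
For every formula $A$ there is a modal formula $\tau(A)$ such that $\vdash A\leftrightarrow\tau(A)$ and $|\Sf(\tau(A))|\leq4\|A\|+1$.
A directed acyclic graph representing $\tau(A)$ is computable in polynomial time.
\end{proposition}
\begin{proof}
For modal $C$, define a modal formula $A^C$ by recursion on $A$.
The map $A\mapsto A^C$ fixes atoms, $\bot$ and $\top$, and commutes with $\vee$, $\wedge$ and $\to$.
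Moreover,
\begin{align*}
(A\tr_\alpha B)^C&=(C\wedge A^C)\tr_\alpha(C\to B^C),\\
(A\tr^*_\G B)^C&=(C\wedge A^C)\tr^*_\G(C\to B^C),\\
\lozenge_\alpha(G,A,B)^C&=\lozenge_\alpha(C\wedge G^C,\ C\wedge A^C,\ C\to B^C),\\
([A]B)^C&=A^C\to B^{C\wedge A^C}.
\end{align*}
Put $\tau(A)=A^\top$.
The recursion visits each node of $A$ once.
If $C$ and the results of recursive calls are shared, each visit creates at most four new nodes.
This gives the two bounds.

\noindent{\bf We claim that $\vdash D\leftrightarrow C$ implies $\vdash[D]A\leftrightarrow(C\to A^C)$.}
The proof is by induction on $A$, for all $D$ and all modal $C$.
If the main operator of $A$ is not an announcement, apply its reduction axiom, the induction hypothesis, $\ax{MON}$ and intuitionistic reasoning.
Let $A=[A_1]A_2$.
The hypothesis for $A_1$ gives $\vdash D\wedge[D]A_1\leftrightarrow C\wedge A_1^C$.
By $\ax{RA8}$ and the hypothesis for $A_2$, the formula $[D]A$ is provably equivalent to $C\wedge A_1^C\to A_2^{C\wedge A_1^C}$, and hence to $C\to A^C$.

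Now $\vdash A\leftrightarrow A^\top$ follows by induction on $A$.
For $A=[A_1]A_2$, apply the claim to $A_2$ with $D=A_1$ and $C=\top\wedge A_1^\top$.
The other cases use $\ax{MON}$ and intuitionistic reasoning.
\qed
\end{proof}

\begin{remark}
With $\triangleleft$ in place of the guarded operator, announcements could not be eliminated.
Take one agent and two disjoint chains $s_1\leq s\leq s_2$ and $u_1\leq u\leq u_2$.
Let $R$ be the least reflexive and symmetric relation linking $s$ to $u_1,u_2$ and $u$ to $s_1,s_2$.
Adding a link between $s$ and $u$ changes neither ${\leq}\circ R$ nor ${\geq}\circ R$.
So it affects no modal formula built with $\tr$, $\tr^*$ and $\triangleleft$.
But it changes the value of $[p](r\triangleleft q)$ at $s$ when $V(p)=\{s,s_2,u,u_2\}$, $V(q)=\{u,u_2\}$ and $V(r)=\{u_2\}$.
By Proposition~\ref{p:split}, this applies to both classes of frames.
\end{remark}

\section{Theories}\label{s:th}

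A \emph{theory} is a set of formulas containing all theorems and closed under modus ponens.
It is \emph{prime} if it omits $\bot$ and contains a disjunct of each of its disjunctions.
A pair $(\Delta,\Lambda)$ of prime theories \emph{violates} $(P,Q,X,Y)$ if $P\in\Delta$, $Q\notin\Delta$, $X\in\Lambda$ and $Y\notin\Lambda$.
Put $\Delta R^c_\alpha\Lambda$ if $(\Delta,\Lambda)$ violates no $\alpha$-constraint.
Then $R^c_\alpha\subseteq R^c_\beta$ for $\beta\subseteq\alpha$.
If $x=\equ$, then $R^c_\alpha$ is symmetric by the presence of mirror images, and reflexive by $\ax{REF}$.

We shall look for witnesses of $\tr_\alpha$ at a maximal theory, as in~\cite{BDGL}, and for witnesses of $\lozenge_\alpha$ at a minimal one, in the spirit of~\cite{Pre}.

\begin{proposition}\label{p:extreme}
\begin{enumerate}
\item If $\Gamma$ is a theory and $E\notin\Gamma$, there is a prime theory $\Delta\supseteq\Gamma$ such that $E\notin\Delta$, and $Q\to E\in\Delta$ for every $Q\notin\Delta$.
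\item If $\Gamma$ is a prime theory and $E\in\Gamma$, there is a prime theory $\Delta\subseteq\Gamma$ such that $E\in\Delta$, and for every $P\in\Delta$ there is $H\notin\Delta$ with $\vdash E\to P\vee H$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) By Zorn's Lemma, let $\Delta\supseteq\Gamma$ be a maximal theory omitting $E$.
Maximality gives $Q\to E\in\Delta$ for $Q\notin\Delta$, and primeness follows.

(2) Call a set $I$ of formulas an \emph{ideal} if it contains $\bot$, is closed under $\vee$, and contains $C$ whenever $\vdash C\to D$ for some $D\in I$.
The complement of $\Gamma$ is an ideal omitting $E$.
Extend it to a maximal such ideal $I$, and let $\Delta$ be the complement of $I$.
By maximality, $P\in\Delta$ iff $\vdash E\to P\vee H$ for some $H\in I$.
This description shows that $\Delta$ is a theory.
It is prime because $I$ is an ideal.
\qed
\end{proof}

\begin{proposition}\label{p:separate}
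Let $\prec$ be a binary relation on formulas such that, for all formulas:
\begin{description}
\item[(a)] $X\prec X$;
\item[(b)] if $\vdash X'\to X$, $X\prec Y$ and $\vdash Y\to Y'$, then $X'\prec Y'$;
\item[(c)] if $X\wedge C\prec Y$ and $X\prec Y\vee C$, then $X\prec Y$.
\end{description}
If $A\not\prec B$, there is a prime theory $\Lambda$ such that $A\in\Lambda$, $B\notin\Lambda$, and $X\not\prec Y$ whenever $X\in\Lambda$ and $Y\notin\Lambda$.
\end{proposition}
\begin{proof}
Enumerate the formulas as $C_0,C_1,\dots$ and put $(A_0,B_0)=(A,B)$.
By (c), we can choose $(A_{k+1},B_{k+1})$ among $(A_k\wedge C_k,B_k)$ and $(A_k,B_k\vee C_k)$ so that $A_{k+1}\not\prec B_{k+1}$.
Let $\Lambda$ be the set of $X$ such that $\vdash A_k\to X$ for some $k$.
Let $I$ be the set of $Y$ such that $\vdash Y\to B_k$ for some $k$.
Then $\Lambda$ is a theory containing $A$, $I$ is an ideal containing $B$, and $\Lambda\cup I=\Fo$.
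For $X\in\Lambda$ and $Y\in I$, (b) with a large enough $k$ gives $X\not\prec Y$.
By (a), $\Lambda$ and $I$ are therefore disjoint.
So $I$ is the complement of $\Lambda$, and $\Lambda$ is prime.
\qed
\end{proof}

\begin{proposition}\label{p:exbox}
If $\Gamma$ is a theory and $A\tr_\alpha B\notin\Gamma$, there are prime theories $\Delta,\Lambda$ with $\Gamma\subseteq\Delta$, $\Delta R^c_\alpha\Lambda$, $A\in\Lambda$ and $B\notin\Lambda$.
\end{proposition}
\begin{proof}
Obtain $\Delta$ from Proposition~\ref{p:extreme}(1) with $E=A\tr_\alpha B$.
Put $X\prec Y$ iff $X\tr_\alpha Y\in\Delta$.
By $\ax{N1}$, $\ax{MON}$ and $\ax{N2}$, Proposition~\ref{p:separate} applies and provides $\Lambda$.

Suppose $(\Delta,\Lambda)$ violates an $\alpha$-constraint $(P,Q,X,Y)$.
Let $F=A\wedge X\tr_\alpha B\vee Y$.
Since $A\wedge X\in\Lambda$ and $B\vee Y\notin\Lambda$, we have $F\notin\Delta$.
On the other hand, $Q\to E\in\Delta$, and $\vdash E\to F$ by $\ax{MON}$.
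So $P\wedge(Q\to F)\in\Delta$, and $\ax{N3}$ gives $F\in\Delta$, a contradiction.
\qed
\end{proof}

\begin{proposition}\label{p:exdia}
If $\Gamma$ is a prime theory and $\lozenge_\alpha(G,A,B)\in\Gamma$, there are prime theories $\Delta,\Lambda$ with $G\in\Delta\subseteq\Gamma$, $\Delta R^c_\alpha\Lambda$, $A\in\Lambda$ and $B\notin\Lambda$.
\end{proposition}
\begin{proof}
Obtain $\Delta$ from Proposition~\ref{p:extreme}(2) with $E=\lozenge_\alpha(G,A,B)$.
By $\ax{P5}$, $G\in\Delta$.
Put $X\prec Y$ iff $\lozenge_\alpha(G,X,Y)\notin\Delta$.
By $\ax{P1}$, $\ax{MON}$, $\ax{P2}$ and the primeness of $\Delta$, Proposition~\ref{p:separate} applies and provides $\Lambda$.

Suppose $(\Delta,\Lambda)$ violates an $\alpha$-constraint $(P,Q,X,Y)$.
Let $F=\lozenge_\alpha(G,A\wedge X,B\vee Y)$.
Since $A\wedge X\in\Lambda$ and $B\vee Y\notin\Lambda$, we have $F\in\Delta$.
Choose $H\notin\Delta$ with $\vdash E\to P\vee H$.
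By $\ax{MON}$, $\vdash F\to E$, so $\vdash F\to P\vee H$.
Starting from $F$ and using in turn $\ax{P5}$, $\ax{MON}$, $\ax{P4}$ and $\ax{P3}$, we find in $\Delta$ the formulas
\[
\lozenge_\alpha(F,A\wedge X,B\vee Y),\quad
\lozenge_\alpha(P\vee H,X,Y),\quad
\lozenge_\alpha(P,X,Y)\vee H,\quad
Q\vee H .
\]
This is impossible, since $\Delta$ is prime and omits both $Q$ and $H$.
\qed
\end{proof}

\section{Completeness}\label{s:com}

Let $\Sigma$ be a set of modal formulas closed under subformulas.
Assume that $\Sigma$ is finite or that $*\notin\Omega$.
The states of the premodel $M_\Sigma$ are the sets $\Gamma\cap\Sigma$, for $\Gamma$ a prime theory, ordered by inclusion.
There is at least one, by Propositions~\ref{p:sound} and~\ref{p:extreme}.
An atom holds at the states that contain it, and
\[
R_\alpha=\{(\Delta\cap\Sigma,\Lambda\cap\Sigma):\Delta R^c_\alpha\Lambda\}.
\]
The properties of $R^c_\alpha$ noted in Section~\ref{s:th} make $M_\Sigma$ an $x$-premodel.

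\begin{proposition}\label{p:truth}
For all $E\in\Sigma$ and all states $s$ of $M_\Sigma$, we have $M_\Sigma,s\models E$ iff $E\in s$.
\end{proposition}
\begin{proof}
We use induction on $E$, applying the induction hypothesis tacitly.
The propositional cases are standard.

\noindent{\bf Case $E=A\tr_\alpha B$:}
Suppose $E\in s\subseteq\Delta\cap\Sigma$, $\Delta R^c_\alpha\Lambda$ and $A\in\Lambda$.
The constraint $(E,\bot,A,B)$ gives $B\in\Lambda$.
Thus $E\in s$ implies $s\models E$.
The converse follows from Proposition~\ref{p:exbox}.

\noindent{\bf Case $E=\lozenge_\alpha(G,A,B)$:}
If $s\models E$, there are $\Delta R^c_\alpha\Lambda$ with $\Delta\cap\Sigma\subseteq s$, $G\in\Delta$, $A\in\Lambda$ and $B\notin\Lambda$.
The constraint $(G,E,A,B)$ gives $E\in\Delta$, so $E\in s$.
The converse follows from Proposition~\ref{p:exdia}.

\noindent{\bf Case $E=A\tr^*_\G B$:}
Let $\alpha\in\G$.
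If $E\in\Delta$, $\Delta R^c_\alpha\Lambda$ and $A\in\Lambda$, then $A\tr_\alpha B\wedge E\in\Delta$ by $\ax{FIX}$, so $B,E\in\Lambda$.
By induction along a path, $E\in s$ implies $s\models E$.

For the converse, recall that $\Sigma$ is finite in this case.
Let $U$ be the truth set of $E$ in $M_\Sigma$, and let $C=\bigvee_{t\in U}\bigwedge t$.
Since $U$ is increasing, a prime theory $\Gamma$ contains $C$ iff $\Gamma\cap\Sigma\in U$.

\noindent{\bf We claim that $\vdash C\to(A\tr_\alpha B\wedge C)$ for every $\alpha\in\G$.}
Otherwise some prime theory $\Gamma$ contains $C$ and omits $A\tr_\alpha B\wedge C$.
Proposition~\ref{p:exbox} gives $\Gamma\subseteq\Delta R^c_\alpha\Lambda$ with $A\in\Lambda$ and $B\wedge C\notin\Lambda$.
Now $\Gamma\cap\Sigma$ satisfies $E$ and $\Lambda\cap\Sigma$ satisfies $A$.
By the truth condition of $E$, the state $\Lambda\cap\Sigma$ satisfies both $B$ and $E$.
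Hence $B,C\in\Lambda$, a contradiction.

By $\ax{IND}$, $\vdash C\to E$.
So every state in $U$ contains $E$.
\qed
\end{proof}

A logic is \emph{strongly complete} with respect to $\C_x$ if the following holds for all sets $\Phi$ of formulas and all $A$.
If $A$ is true at every state of every $x$-model at which all of $\Phi$ is true, then $\bigwedge\Phi_0\to A$ is a theorem for some finite $\Phi_0\subseteq\Phi$.

\begin{proposition}[Completeness and finite models]\label{p:complete}
Let $\Ag$ be finite and nonempty, $\Omega\subseteq\{\lozenge,*\}$ and $x\in\{\min,\equ\}$.
For every formula $A$, the following are equivalent:
\begin{enumerate}
\item $A\in\L_x^\Omega$;
\item $\C_x\models A$;
\item $A$ holds throughout every $x$-model with at most $2^{|\Ag|+8\|A\|+3}$ states.
\end{enumerate}
If $*\notin\Omega$, then $\L_x^\Omega$ is strongly complete with respect to $\C_x$.
\end{proposition}
\begin{proof}
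Proposition~\ref{p:sound} gives $(1)\Rightarrow(2)$, and $(2)\Rightarrow(3)$ is trivial.
Suppose $A\notin\L_x^\Omega$.
By Proposition~\ref{p:reduce}, some prime theory omits $\tau(A)$.
Let $\Sigma=\Sf(\tau(A))$.
By Proposition~\ref{p:truth}, $M_\Sigma$ refutes $\tau(A)$.
By soundness for premodels, it refutes $A$.
It has at most $2^{4\|A\|+1}$ states, so Proposition~\ref{p:split} shows that (3) fails.

Now let $*\notin\Omega$, and suppose that no $\bigwedge\Phi_0\to A$ with $\Phi_0\subseteq\Phi$ finite is a theorem.
Then some prime theory $\Gamma\supseteq\Phi$ omits $A$.
Let $\Sigma$ be the set of all modal formulas.
By Propositions~\ref{p:sound}, \ref{p:reduce} and~\ref{p:truth}, the formulas true at $\Gamma\cap\Sigma$ in $M_\Sigma$ are exactly the members of $\Gamma$.
Proposition~\ref{p:split} transfers this to an $x$-model.
\qed
\end{proof}

For one agent and $\Omega=\emptyset$, the formulas and the frames are those of~\cite{BDGL}.
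Hence $\L_x^\emptyset$ is then their logic $\L_x$, both being the set of formulas valid on $\C_x$.

\section{Complexity}\label{s:cx}

We use the following results.
\begin{description}
\item[$\ax{F1}$] Intuitionistic propositional logic is PSPACE-hard~\cite{Sta}.
\item[$\ax{F2}$] Satisfiability in propositional dynamic logic with tests and converse is in EXPTIME~\cite{Var}.
\item[$\ax{F3}$] Satisfiability of $\mathcal{SI}$-concepts with respect to acyclic terminologies is in PSPACE~\cite{BHP}.
In modal terms, the language is classical multimodal logic with converse, where some relations may be declared transitive.
The problem asks whether a formula is satisfiable in a structure throughout which a given acyclic list of definitions $q\leftrightarrow\varphi$ is true.
\item[$\ax{F4}$] It is EXPTIME-hard to decide whether a classical unimodal formula is true throughout some Kripke model.
The same holds for reflexive and symmetric models.
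These are the consistency problems for $\mathbf{K}$ and $\mathbf{B}$ in~\cite{CL}.
\end{description}

\begin{proposition}[Complexity]\label{p:complexity}
Fix a finite nonempty $\Ag$, a set $\Omega\subseteq\{\lozenge,*\}$ and $x\in\{\min,\equ\}$.
Membership in $\L_x^\Omega$ is PSPACE-complete if $*\notin\Omega$, and EXPTIME-complete if $*\in\Omega$.
In particular, $\L_{\min}$ and $\L_\equ$ are PSPACE-complete.
\end{proposition}
\begin{proof}
{\bf Upper bounds.}
We apply a G\"odel translation to the graph of $\tau(A)$.
In this part of the proof, square and angle brackets are the modalities of dynamic logic.
Take two atomic programs $\ell$ and $r$, a new atom $g_a$ for each agent $a$, and a new atom $q_B$ for each $B\in\Sf(\tau(A))$.
Put $g_\alpha=\bigwedge_{a\in\alpha}g_a$ and
\[
\rho_\alpha=\begin{cases}
g_\alpha?\,;r\,;g_\alpha?&\text{if }x=\min,\\
\top?\cup(g_\alpha?\,;(r\cup r^-)\,;g_\alpha?)&\text{if }x=\equ.
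\end{cases}
\]
Define $q_\bot$, $q_\top$, $q_{B\vee C}$ and $q_{B\wedge C}$ as $\bot$, $\top$, $q_B\vee q_C$ and $q_B\wedge q_C$.
The other definitions are
\begin{align*}
q_p&\leftrightarrow[\ell^*]p,\\
q_{B\to C}&\leftrightarrow[\ell^*](q_B\to q_C),\\
q_{B\tr_\alpha C}&\leftrightarrow[\ell^*][\rho_\alpha](q_B\to q_C),\\
q_{\lozenge_\alpha(G,B,C)}&\leftrightarrow\langle(\ell^-)^*\rangle(q_G\wedge\langle\rho_\alpha\rangle(q_B\wedge\neg q_C)),\\
q_{B\tr^*_\G C}&\leftrightarrow[\pi\,;\pi^*]q_C,\qquad\text{where }\pi=\ell^*\,;(\textstyle\bigcup_{\alpha\in\G}\rho_\alpha)\,;q_B? .
\end{align*}
This list is acyclic, and it is computable in polynomial time by Proposition~\ref{p:reduce}.

\noindent{\bf We claim that $A\notin\L_x^\Omega$ iff $\neg q_{\tau(A)}$ is satisfiable in a structure throughout which the definitions are true, and that $\ell$ may be required to be transitive.}
Any such structure yields an $x$-premodel, with preorder $\ell^*$, relations $\rho_\alpha$, and $p$ interpreted by $q_p$.
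By induction, the truth set of each $B$ in this premodel is the extension of $q_B$.
So $\tau(A)$ is refuted, and $A$ is not a theorem.
Conversely, if $A$ is not a theorem, then $\tau(A)$ fails in a model $M'$ built as in Proposition~\ref{p:split}.
Interpret $\ell$ by $\leq'$, and $r$ by the set of all pairs $((\alpha,t,u,0),(\alpha,t,u,1))$.
Let $g_a$ hold at the states $(\alpha,t,u,i)$ with $a\in\alpha$, and let $q_B$ hold where $B$ does.
Then $\rho_\beta$ denotes $R'_\beta$, and the definitions are true everywhere.
This proves the claim.

Prefix the conjunction of the definitions by $[(\ell\cup\ell^-\cup r\cup r^-)^*]$.
This enforces them on the connected component of the point of evaluation, which is enough.
So $\ax{F2}$ gives the EXPTIME bound.
If $*\notin\Omega$, declare $\ell$ transitive.
Replace $[\ell^*]\varphi$ by $\varphi\wedge[\ell]\varphi$ and $\langle(\ell^-)^*\rangle\varphi$ by $\varphi\vee\langle\ell^-\rangle\varphi$, and unfold the programs $\rho_\alpha$.
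Each definition grows by a constant factor, and $\ax{F3}$ gives the PSPACE bound.

\medskip\noindent{\bf Lower bounds.}
Every preorder becomes a frame in $\C_x$ when equipped with identity relations.
So $\L_x^\Omega$ is conservative over intuitionistic propositional logic, and is PSPACE-hard by $\ax{F1}$.

Let $*\in\Omega$, fix a group $\alpha$, and let $\theta$ be a classical formula built with $\neg$, $\wedge$ and $\square$.
Take an atom $p_\eta$ for each subformula $\eta$ of $\theta$.
Let $H$ be the conjunction of $p_\theta$ and of all formulas
\[
p_\eta\vee\neg p_\eta,\qquad p_{\neg\eta}\leftrightarrow\neg p_\eta,\qquad p_{\eta\wedge\zeta}\leftrightarrow p_\eta\wedge p_\zeta,\qquad p_{\square\eta}\leftrightarrow\square_\alpha p_\eta
\]
whose indices are subformulas of $\theta$.
Let $H'=H\wedge(\top\tr^*_{\{\alpha\}}H)$.
Now $\neg H'\notin\L_x^\Omega$ iff $H'$ holds at some state of some $x$-premodel.
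By $\ax{F4}$, it remains to show that this happens iff $\theta$ is true throughout some Kripke model, which is to be reflexive and symmetric if $x=\equ$.

Given such a Kripke model, let $\leq$ be the identity, use its relation for every group, and interpret $p_\eta$ by the truth set of $\eta$.
Then $H'$ holds everywhere.

Conversely, let $s\models H'$.
Let $S$ be the set of states reachable from $s$ by steps along $\leq$ and $R_\alpha$.
Then $H$ holds throughout $S$.
Identify the states of $S$ that agree on all $p_\eta$.
By the conjuncts $p_\eta\vee\neg p_\eta$, states of $S$ related by $\leq$ are identified.
Equip the quotient with the image of $R_\alpha$, which is reflexive and symmetric if $x=\equ$.
If $p_{\square\eta}$ holds on a class, then $p_\eta$ holds at every $R_\alpha$-successor of every member of that class.
If $p_{\square\eta}$ fails at $t\in S$, there are $t\leq t'R_\alpha u$ with $u\not\models p_\eta$, and $t'$ is identified with $t$.
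Interpret each atom $\eta$ of $\theta$ by $p_\eta$.
By induction, every subformula $\eta$ is then classically true exactly at the classes where $p_\eta$ holds.
So $\theta$ is true throughout the quotient.
\qed
\end{proof}

\section{Direct formulas}\label{s:dir}

In this section there is one agent, and we drop the index $\alpha$.
\emph{Direct formulas} are built from atoms with $\bot$, $\top$, $\vee$, $\wedge$, $\to$, announcements and $\square$, which is now primitive.
We begin with a negative answer to the question in~\cite{BDGL} about a reduction axiom for $\square$.

\begin{proposition}[No reduction axiom]\label{p:nored}
On $\C_\equ$, and hence on $\C_{\min}$, the formula $[p]\square q$ is equivalent to no direct formula without announcements.
On $\C_{\min}$, this remains so if one adds a unary possibility operator requiring its argument to hold at some $R$-successor of the current state $s$, or of every $t\geq s$, or of some $t\leq s$.
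\end{proposition}
\begin{proof}
Let $W=\{c,t,s,d\}$, with the least preorder such that $c\leq t\leq s$.
Let $V(p)=\{t,s,d\}$ and $V(q)=\{s,d\}$, and let all other atoms be false everywhere.
Let $R'=W\times W$ and $R=R'\setminus\{(s,t),(t,s)\}$.
Both relations are reflexive and symmetric.

By induction, a formula without announcements has the same truth set for $R$ and for $R'$, and this set is one of $\emptyset$, $V(q)$, $V(p)$ and $W$.
Indeed, these four sets are closed under the intuitionistic connectives, and both relations link every state to $c$ and to $d$.
So $\square A$ holds everywhere if $A$ does, and nowhere otherwise.
Likewise, the possibility of $A$ holds nowhere if $A$ holds nowhere, and everywhere otherwise.
Yet $[p]\square q$ holds at $s$ for $R$ and fails there for $R'$.
For the statement about $\C_\equ$, apply Proposition~\ref{p:split}.
\qed
\end{proof}

Completeness for direct formulas must therefore be proved without eliminating announcements.
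For classical public announcement logic, a proof of that kind, by a different method, was given by Wang and Cao~\cite{WC}.

The \emph{direct constraints} are the quadruples $(A\wedge[A]\square B,\ \bot,\ A,\ [A]B)$, together with their mirror images if $x=\equ$.
By $(\dagger)$, no pair in $R$ violates a direct constraint in an $x$-premodel.
Let $\D_x$ be the set of direct formulas generated by the following, all restricted to direct formulas:
\begin{itemize}
\item intuitionistic propositional logic, modus ponens, and the rule from $A$ to $\square A$;
\item $\ax{RA1}$--$\ax{RA6}$, $\ax{RA8}$, $[\top]A\leftrightarrow A$ and $[A]B\leftrightarrow(A\to[A]B)$;
\item $\ax{REF}$ for direct constraints, if $x=\equ$;
\item for each finite family $(P_i,Q_i,X_i,Y_i)_{i\in J}$ of direct constraints, the axiom
\[
\ax{COV}\qquad
\square\Big(\bigwedge_{I\subseteq J}K_I\Big)\wedge\bigwedge_{i\in J}\big(P_i\wedge(Q_i\to[E]\square F)\big)\to[E]\square F,
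\]
where $K_I$ is $E\wedge\bigwedge_{i\in I}Y_i\to[E]F\vee\bigvee_{i\in J\setminus I}X_i$.
\end{itemize}
Together, the formulas $K_I$ express a covering: where $E$ holds and $[E]F$ fails, there is an $i$ such that $X_i$ holds and $Y_i$ fails.

\begin{proposition}[Completeness for direct formulas]\label{p:direct}
For one agent and $x\in\{\min,\equ\}$, the logic $\D_x$ is sound and strongly complete, for direct formulas, with respect to $\C_x$.
\end{proposition}
\begin{proof}
For soundness, only $\ax{COV}$ needs a new argument.
Suppose $s$ satisfies its antecedent but not $[E]\square F$.
Then there are $s\leq tRu$ with $t\not\models[E]\square F$, $u\models E$ and $u\not\models[E]F$.
For each $i$, we have $t\models P_i$ and $t\not\models Q_i$, so $u\not\models X_i$ or $u\models Y_i$.
Hence $K_I$ fails at $u$ for $I=\{i:u\models Y_i\}$, a contradiction.

For completeness, consider the prime theories of $\D_x$.
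Proposition~\ref{p:extreme}(1) holds for them with the same proof.
Order them by inclusion and give them the canonical valuation.
Put $\Delta R\Lambda$ if $(\Delta,\Lambda)$ violates no direct constraint.
The result $M$ is an $x$-premodel.
Let $M_D$ be its restriction to the theories containing $D$.

\noindent{\bf We claim that if $D\in\Gamma$, then $M_D,\Gamma\models A$ iff $[D]A\in\Gamma$.}
The proof is by induction on $A$, for all $D$ and $\Gamma$.
The propositional cases follow from $\ax{RA1}$--$\ax{RA6}$.

\noindent{\bf Case $A=[B]C$:}
Let $D'=D\wedge[D]B$.
By the hypothesis for $B$, the truth set of $B$ in $M_D$ is the domain of $M_{D'}$.
By the hypothesis for $C$, we get $M_D,\Gamma\models A$ iff every prime extension of $\Gamma$ containing $D'$ contains $[D']C$.
This says that $D'\to[D']C\in\Gamma$.
That formula is provably equivalent to $[D']C$, and hence to $[D]A$ by $\ax{RA8}$.

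\noindent{\bf Case $A=\square B$:}
Suppose $[D]\square B\in\Gamma\subseteq\Delta R\Lambda$ and $D\in\Lambda$.
The constraint $(D\wedge[D]\square B,\bot,D,[D]B)$ gives $[D]B\in\Lambda$.
This proves one direction.

Suppose now that $[D]\square B\notin\Gamma$, and obtain $\Delta$ from Proposition~\ref{p:extreme}(1) for this formula.
Call a direct constraint $(P,Q,X,Y)$ \emph{active} if $P\in\Delta$ and $Q\notin\Delta$.
For such a constraint, $P\wedge(Q\to[D]\square B)\in\Delta$.
Consider $\ax{COV}$ for a finite family of active constraints, with $E=D$ and $F=B$.
If every $K_I$ were a theorem, necessitation would give $[D]\square B\in\Delta$.
So some $K_I$ is not a theorem.
Hence some prime theory contains $D$, omits $[D]B$ and, for each $i\in J$, contains $Y_i$ or omits $X_i$.

The prime theories form a closed subset of the Cantor space of all sets of direct formulas, and each of the conditions just listed is closed.
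By compactness, a single prime theory $\Lambda$ meets them for all active constraints.
Then $\Gamma\subseteq\Delta R\Lambda$, $D\in\Lambda$ and $[D]B\notin\Lambda$.
By the induction hypothesis, $M_D,\Gamma\not\models\square B$.

This proves the claim.
Taking $D=\top$, we get $M,\Gamma\models A$ iff $A\in\Gamma$.
Strong completeness follows by Proposition~\ref{p:split}.
\qed
\end{proof}

The axiom $\ax{COV}$ is an infinite family of schemata, because $J$ may have any size.
We show that this cannot be avoided.
A \emph{schema} is a direct formula in which some leaves are metavariables.
Each metavariable ranges either over all direct formulas or, as in $\ax{RA1}$, over all atoms.
The \emph{standard rules} are:
\begin{itemize}
\item modus ponens;
\item necessitation: from $A$, infer $\square A$ or $[B]A$;
\item monotonicity: from $A\to B$, infer $\square A\to\square B$ or $[C]A\to[C]B$;
\item replacement: from $A\leftrightarrow B$, infer $C\leftrightarrow C'$, where $C'$ results from $C$ by replacing occurrences of $A$ by $B$, in any positions.
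\end{itemize}

\begin{proposition}[No finite axiomatization]\label{p:nonfinite}
Let $\L$ be a set of direct formulas with $\D_{\min}\subseteq\L\subseteq\D_\equ$.
Then $\L$ is not generated, by some or all of the standard rules, from a set of schemata with a common bound on the number of occurrences of announcement operators.
In particular, finitely many schemata do not suffice.
\end{proposition}
\begin{proof}
Suppose it is, with bound $k$, and let $n=k+2$.
We define a nonstandard semantics in which the accessibility relation depends on which states have survived the announcements.
It will validate the schemata and the rules, and refute an instance of $\ax{COV}$.

Let $W$ consist of states $c_1,\dots,c_n$, a state $e$, and states $t_i,u_i,v_i$ for $0\leq i\leq n$.
Let $\leq$ be the least preorder such that
\[
c_i\leq e\leq t_i\leq t_0\quad(1\leq i\leq n),\qquad t_i\leq u_i\ \text{ and }\ t_i\leq v_i\quad(0\leq i\leq n).
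\]
Write $\up s$ for $\{t:s\leq t\}$.
Put $T=\{t_1,\dots,t_n\}$ and $Z=\up t_0=\{t_0,u_0,v_0\}$.
Let $R$ be the least reflexive and symmetric relation containing $(u_0,v_0)$ and the pairs
\[
(u_i,v_l),\quad(e,t_i),\quad(c_i,u_i),\quad(c_i,v_i),\quad(c_i,t_0)\qquad(1\leq i,l\leq n,\ i\neq l).
\]
For $1\leq j\leq n$, let $R^j=R\cup\{(t_0,t_j),(t_j,t_0)\}$, and let $R^+=\bigcup_jR^j$.
Put
\begin{gather*}
V(p)=\{u_0,\dots,u_n\},\qquad V(q)=\{v_0,\dots,v_n\},\\
V(m)=W\setminus\{e,c_1,\dots,c_n\},\qquad V(r_i)=W\setminus\{c_i\}\quad(1\leq i\leq n),
\end{gather*}
and let all other atoms be false everywhere.

Call an increasing subset of $W$ a \emph{domain}.
For a relation $S$ and domains $N\subseteq U$, let
\[
\Bx(S,U,N)=\{s\in U:\ u\in N\text{ whenever }s\leq tSu\text{ and }u\in U\}.
\]
Define a domain $\sem{A}_U\subseteq U$ by recursion on $A$.
Put $\sem{p'}_U=V(p')\cap U$ for each atom $p'$, and interpret the propositional connectives intuitionistically in $(U,\leq)$.
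A state $s\in U$ is in $\sem{[A]B}_U$ iff every $t\geq s$ in $U'=\sem{A}_U$ belongs to $\sem{B}_{U'}$.
Finally,
\[
\sem{\square A}_U=\begin{cases}\Bx(R^+,U,\sem{A}_U)&\text{if }e\in U,\\ \Bx(R,U,\sem{A}_U)&\text{if }e\notin U.\end{cases}
\]
Call $A$ \emph{good} if $\sem{A}_U=U$ for every domain $U$.
The standard rules preserve goodness, since $\sem{\cdot}$ is compositional and goodness refers to all domains.

\medskip\noindent
{\bf Claim 1. If $U\cap T\neq\{t_j\}$, then $\sem{\square A}_U=\Bx(R^j,U,\sem{A}_U)$.}

Let $N=\sem{A}_U$.
Pairs $(t_i,t_0)$ never affect $\Bx$: if $s\leq t_i$, reflexivity already requires $t_i\in N$, and then $t_0\in N$.
So only the pairs $(t_0,t_i)$ matter.
There are four cases.
\begin{itemize}
\item \emph{Some $c_l$ is in $U$.}
The pair $(t_0,c_l)$ of $R$ requires $c_l\in N$, which implies $T\subseteq N$.
So $R$, $R^j$ and $R^+$ give the same result.
\item \emph{$U=\up e$.}
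Each permutation of the indices $1,\dots,n$ acts on $U$, fixing $e$ and preserving $\leq$, $R$, $R^+$ and the valuation on $U$.
By induction on formulas, it commutes with $\sem{\cdot}$ on the subdomains of $U$.
So $N$ is invariant, and contains all of $T$ or none of it.
Thus $R^j$ and $R^+$ give the same result.
\item \emph{$e\notin U$ and $t_j\notin U$.}
Then $R$ and $R^j$ agree on $U$.
\item \emph{$e\notin U$, and $U\cap T$ contains $t_j$ and another state.}
Then $N$ is the ordinary truth set of $A$ in the restriction of $(W,\leq,R,V)$ to $U$.
Every $u_i\in U$ is $R$-related to some $v_l\in U$, and every $v_i\in U$ to some $u_l\in U$.
For $i\geq1$ this is because $U\cap T$ has an element with index other than $i$.
Hence replacing every index by $0$ is a bounded morphism, for $\leq$ and for $R$, onto the restriction to $Z$.
Bounded morphisms preserve direct formulas, because their restrictions to preimages are again bounded morphisms.
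So $t_j\in N$ iff $t_0\in N$.
As $t_0Rt_0$, the relations $R$ and $R^j$ give the same result.
\end{itemize}

Let $z$ be an atom other than $p,q,m,r_1,\dots,r_n$.
Let $M^j$ be the $\equ$-premodel $(W,\leq,R^j,V)$, modified so that $z$ holds exactly on $Z$.
Let $A\mapsto A^\circ$ fix atoms and commute with all operators except $\square$, for which
\[
(\square A)^\circ=\square A^\circ\vee\big(z\wedge\square\square m\wedge\square(z\to A^\circ)\big).
\]

\noindent
{\bf Claim 2. If $z$ does not occur in $A$, the truth set of $A^\circ$ in the restriction of $M^j$ to any domain $U$ is $\sem{A}_U$.}

Truth sets in the empty domain are understood to be empty.
We use induction on $A$, and only the step for $\square A$ needs an argument.
Let $N=\sem{A}_U$.
The first disjunct of $(\square A)^\circ$ has truth set $\Bx(R^j,U,N)$.

The truth set of the second disjunct is included in $\sem{\square A}_U$.
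Indeed, this disjunct can hold only at states of $Z$.
From $u_0$ and $v_0$, only states of $Z$ are accessible.
If it holds at $t_0$, then $Z\subseteq N$, and $e\notin U$ because $t_0R^jt_jR^je$ and $m$ fails at $e$.
The $({\leq}\circ R)$-successors of $t_0$ in $U$ are then exactly the states of $Z$.

If $U\cap T\neq\{t_j\}$, Claim 1 finishes the step.
Otherwise $e\notin U$, since $n\geq2$, and so $\sem{\square A}_U=\Bx(R,U,N)\supseteq\Bx(R^j,U,N)$.
The only states of $U$ below $t_0$ are $t_0$ and $t_j$, and $t_j$ already reaches both by ${\leq}\circ R$.
So the two sets can differ only at $t_0$.
If $t_0\in\Bx(R,U,N)$, then $Z\subseteq N$.
As $m$ holds throughout $U$, the second disjunct then holds at $t_0$.

\medskip\noindent
{\bf Claim 3. Every instance of one of the given schemata is good.}

Fix an instance $B$ and a domain $U$.
The computation of $\sem{B}_U$ assigns a domain to each node of the schema.
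A new domain appears only on entering the scope of an announcement of the schema, so at most $k+1$ domains occur.
As $n>k+1$, we can choose $j$ such that none of them meets $T$ exactly in $\{t_j\}$.
Choose $z$ not occurring in $B$.
Let $B'$ be the instance of the same schema obtained by replacing the value $A$ of each metavariable by $A^\circ$.
This is legitimate for metavariables over atoms too, since $(\cdot)^\circ$ fixes atoms.

Consider a node of the schema, with its domain $U'$.
The set $\sem{\cdot}_{U'}$ of the corresponding subformula of $B$ equals the truth set of the corresponding subformula of $B'$ in the restriction of $M^j$ to $U'$.
This follows by induction on the schema, using Claim 2 at metavariables and Claim 1 at occurrences of $\square$.
Now $B'\in\L\subseteq\D_\equ$, so $B'$ holds throughout every $\equ$-premodel, by Propositions~\ref{p:direct} and~\ref{p:split}.
Hence $\sem{B}_U=U$.

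\medskip\noindent
{\bf Claim 4. Some axiom of $\D_{\min}$ is not good.}

Put $E=A_0=r_1\wedge\dots\wedge r_n$, $F=\square m$ and $B_0=m$.
For $1\leq i\leq n$, put
\[
A_i=\Big(p\vee q\to\square\bigwedge_{1\leq l\leq n,\ l\neq i}r_l\Big),\qquad B_i=\neg\square p .
\]
Consider $\ax{COV}$ for $E$, $F$ and the constraints $(A_i\wedge[A_i]\square B_i,\bot,A_i,[A_i]B_i)$, $0\leq i\leq n$.
We have $\sem{E}_W=\up e$.
We also have $\sem{A_i}_W=\up t_i$ for $i\geq1$, since the consequent of $A_i$ holds at $u_l$ and $v_l$ exactly when $l\in\{0,i\}$.

In the domain $\up e$, the formula $\square m$ fails exactly on $\{e\}\cup T$.
So $t_0\in\sem{[A_0]\square B_0}_W$.
Moreover $t_0\notin\sem{[E]\square F}_W$, because $t_0R^+t_1$.
In the domain $\up t_i$ with $i\geq1$, the formula $\square p$ holds only at $u_i$.
So $B_i$ fails there exactly at $t_i$ and $u_i$, and $t_0\in\sem{[A_i]\square B_i}_W$.
Thus $t_0$ satisfies the conjuncts of $\ax{COV}$ indexed by $J$.

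Finally, $\sem{E}_W\setminus\sem{[E]F}_W=\{e\}\cup T$.
The state $e$ satisfies $A_0$ but not $[A_0]B_0$, and each $t_i\in T$ satisfies $A_i$ but not $[A_i]B_i$.
Hence $\sem{K_I}_W=W$ for every $I$.
So $t_0$ satisfies the antecedent of this instance of $\ax{COV}$ and not its consequent.

\medskip
By Claim 3 and the preservation of goodness by the rules, every member of $\L$ is good.
As $\D_{\min}\subseteq\L$, this contradicts Claim 4.
\qed
\end{proof}

\section{Conclusion}

Three questions are not settled by the results above.

First, Proposition~\ref{p:nonfinite} concerns the standard rules.
It leaves open whether a rule with a side condition, such as the freshness of an atom, gives a finite axiomatization of $\D_{\min}$ or $\D_\equ$.

Second, the logics with $\lozenge\in\Omega$ prove every valid formula written with $\triangleleft$, but the proofs may use guards other than $\top$.
One may look for an axiomatization that stays within the language of $\tr$, $\triangleleft$ and announcements.
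By the remark in Section~\ref{s:ax}, it cannot rest on the elimination of announcements.

Third, as in~\cite{BDGL}, $\leq$ is only required to be a preorder, and Proposition~\ref{p:split} uses this freedom.
It would be interesting to determine the logic of the finite frames in $\C_\equ$ in which $\leq$ is a partial order.

\end{document}
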